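\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algpseudocode,booktabs,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Assumptions}{Assumptions}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}

\begin{document}

\title{A Short Proof of Logarithmic Regret for\\ Cost-Aware Opportunistic Spectrum Access}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the cost-aware spectrum access problem of Gan, Zhou, Yang and Shen, in which a user senses $K$ channels one at a time, pays for sensing and for transmission, and knows none of the statistics. Their main theorem is an $O(\log T)$ regret bound for an algorithm that alternates exploration with an estimated double-threshold policy. Its proof follows the estimation errors through the recursion that defines the thresholds.

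We give a short, self-contained proof that never bounds the error in a threshold. One formula for the value of a policy shows both that the channels should be sorted and that accurate estimates give an exactly optimal policy. One application of Hoeffding's inequality then bounds the regret. The algorithm is unchanged, the proof covers tied channels, and a factor $K$ disappears from the bound. The offline theorem is proved along the way, and the logarithmic lower bound is also rederived.
\end{abstract}

\section{Introduction}
A cognitive radio can find out whether a channel is idle before using it, but each measurement takes time and energy. It must therefore decide which channels to sense, in what order, and when to transmit blindly or give up. When the statistics are unknown, it must also learn them from the outcomes of these decisions.

Gan, Zhou, Yang and Shen~\cite{GZYS} studied this problem for Bernoulli channels with random costs and rewards. They showed that a recursive double-threshold policy is optimal when the statistics are known. Their main result, \cite[Theorem~2]{GZYS}, states that running this policy on empirical averages, with logarithmically many exploration frames, gives regret $O(\log T)$. The proof shows that the estimates rank the channels correctly and put each channel on the correct side of both thresholds. Beyond the offline analysis, this takes five lemmas, including an error recursion with constants of order $2^K$, perturbation bounds for two families of ratios, and a separate tail bound on the number of transmissions.

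Our aim is to remove these steps. Regret depends only on the value of the policy used, and values are much easier to control than thresholds.

\subsection{Main Contributions}
We prove \cite[Theorem~2]{GZYS} in full, using three observations.

First, the amount by which a sensing list falls short of the ideal net reward is a nonnegative combination of products of busy probabilities. Sorting minimizes all the products at once. This replaces the two exchange arguments of \cite[Lemma~2]{GZYS}.

Second, the same formula is a polynomial in the parameters, and there are finitely many lists. A suboptimal list therefore stays suboptimal under small errors. This replaces \cite[Lemmas~3--5]{GZYS} and the case analysis in \cite[Lemma~7]{GZYS}.

Third, after initialization the algorithm transmits successfully whenever it sees channel~1 idle. An accurate estimate for that channel thus already guarantees many samples of the reward and of the transmission cost. This replaces \cite[Lemma~6]{GZYS}.

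The argument also covers cases that the model allows but in which the constants of \cite{GZYS} are infinite: channels with equal idle probabilities, and rewards or transmission costs whose range starts at zero.

\subsection{Relation to the State of the Art}
Offline probing with costs was studied by Chang and Liu~\cite{CL} and by Guha, Munagala and Sarkar~\cite{GMS}. For two-state channels, the reduction to lists and a product formula for their value appear in \cite[Section~4]{GMS}, where unequal costs are allowed and the order is found by exchanges. We use the same reduction, and rewrite the value so that equal costs make exchanges unnecessary.

On the online side, Liu and Liu~\cite{LL} learn the policy of \cite{CL} with polynomially many exploration frames, tracking errors in thresholds and rankings as \cite{GZYS} does. Zhou, Gan, Yang and Shen~\cite{ZGYS} obtain logarithmic regret for an upper-confidence algorithm in a model without blind transmission. Recent papers~\cite{HG,ZN} develop other learning algorithms for broad classes of sequential probing problems. For the theorem considered here, the only earlier proof we know is the original one.

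Our general tools are standard. Counting exploration frames and summing the error probabilities of exploitation frames is the scheme of Vakili, Liu and Zhao~\cite{VLZ}, also followed in \cite{GZYS}. Combining a positive gap with continuity of a nonlinear reward is familiar from combinatorial bandits~\cite{CWY}. The lower bound uses the change of measure of Lai and Robbins~\cite{LR}, in the form of \cite[Chapter~16]{LS}. Our contribution is to show that, with the observations above, these tools suffice. No result of \cite{GZYS} is assumed.

\subsection{Paper Outline}
Section~\ref{sec:model} fixes the model. Sections~\ref{sec:offline} and~\ref{sec:online} treat known and unknown statistics, with theorems numbered as in \cite{GZYS}. Section~\ref{sec:example} works out an example, and Section~\ref{sec:discussion} concludes. The theorems are proved in the Appendix.

\section{System Model}\label{sec:model}
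In frame $t=1,2,\ldots$, each channel $i\in[K]:=\{1,\ldots,K\}$ is idle ($X_i(t)=1$) or busy ($X_i(t)=0$). The user may \emph{sense} distinct channels one after another, paying for each. It then chooses to \emph{access} (transmit over a sensed channel), to \emph{guess} (transmit over an unsensed channel), or to \emph{quit}. Every transmission has a cost. A transmission over an idle channel is \emph{successful} and earns a reward. The user observes its costs, its rewards, and the states of the channels it senses or guesses.

\begin{Assumptions}\label{assump}
\begin{enumerate}
\item $X_i(t)$ is Bernoulli with mean $\theta_i$. The channels are labeled so that $1\ge\theta_1\ge\cdots\ge\theta_K>0$.
\item The reward of a successful transmission, the cost of sensing a channel, and the cost of a transmission are drawn afresh each time from fixed distributions. These have means $b_0,c_0,p_0$, with $b_0>p_0$, and are supported in subintervals of $[0,\infty)$ of lengths $\Delta_b,\Delta_c,\Delta_p$.
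\item All states and draws are independent.
\end{enumerate}
\end{Assumptions}

A \emph{policy} $\pi$ is a rule for acting in one frame. Its value $J^\pi$ is the expected reward minus the expected costs. Put $J^*:=\sup_\pi J^\pi$ and $\Delta_\pi:=J^*-J^\pi$. Since $-p_0-Kc_0\le J^\pi\le b_0-p_0$, we have
\begin{equation}\label{eq:max}
0\le\Delta_\pi\le b_0+Kc_0 .
\end{equation}
An online strategy chooses the policy $\pi_t$ of frame $t$ from earlier observations. Its regret is $TJ^*$ minus its expected total net reward,\footnote{Equation (3) of \cite{GZYS} prints the sensing costs with the opposite sign. The printed quantity is no larger than (\ref{eq:regret}), so our upper bound covers it too.} that is,
\begin{equation}\label{eq:regret}
R(T)=\sum_{t=1}^T\Eb[\Delta_{\pi_t}].
\end{equation}

\section{Optimal Offline Policy}\label{sec:offline}
Here the statistics are known. We allow $\theta_i=0$ in this section, because its results will also be applied to estimates.

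A \emph{list policy} senses distinct channels $i_1,\ldots,i_m$ in turn, where $m\ge0$, and accesses the first idle one as soon as it is found. If all are busy, it either quits or guesses a further channel $i_{m+1}$. There are finitely many list policies. We call one \emph{sorted} if $i_j=j$ for all $j$.

Let $Q_k:=\prod_{j=1}^k(1-\theta_{i_j})$ be the probability that the first $k$ listed channels are busy, with $Q_0=1$. Compared with the ideal net reward $b_0-p_0$, the user loses on average $c_0$ for each sensing, $b_0-p_0$ for quitting, and $b_0$ for a wrong guess. Hence
\begin{equation}\label{eq:key}
(b_0-p_0)-J^\pi=c_0\sum_{k=0}^{m-1}Q_k+
\begin{cases}
(b_0-p_0)\,Q_m,&\text{if the list ends with quit},\\
b_0\,Q_{m+1},&\text{if the list ends with guess}.
\end{cases}
\end{equation}

\begin{Lemma}\label{lem:sorted}
Some sorted list policy is optimal among all policies.
\end{Lemma}
\begin{IEEEproof}
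Each cost or reward is drawn after the decision that triggers it, so the amounts paid and earned may be replaced by their means. Conditioning on the observed sensing costs and on any randomization, which are independent of the states, shows that it suffices to consider deterministic policies that look only at states.

Follow such a policy along the branch on which every sensed channel is busy. At the end of this branch, accessing a busy channel is no better than quitting. On leaving the branch, the user has found an idle channel, and accessing it earns $b_0-p_0$, which no continuation can exceed. So some list policy is at least as good. Finally, all coefficients on the right of (\ref{eq:key}) are nonnegative, and the choice $i_j=j$ minimizes every $Q_k$ simultaneously.
\end{IEEEproof}

It remains to decide where the sorted list stops. Set $E_K:=0$ and $g(x):=xb_0-p_0$. For $n=K,\ldots,1$, define
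\begin{align*}
s_n(x)&:=x(b_0-p_0)+(1-x)E_n-c_0,\\
E_{n-1}&:=\max\{g(\theta_n),\,s_n(\theta_n),\,0\},\\
u_n&:=\min\{x\in[0,1]:\ g(x)\ge\max(s_n(x),0)\},\\
l_n&:=\min\{x\in[0,1]:\ \max(g(x),s_n(x))\ge0\}.
\end{align*}

\begin{Theorem}\label{thm:offline}
The thresholds exist and satisfy $0\le l_n\le u_n\le1$. The following list policy, started at $n=1$, is optimal:
\begin{itemize}
\item if $\theta_n\ge u_n$, guess channel $n$;
\item if $l_n\le\theta_n<u_n$, sense channel $n$, access it if it is idle, and otherwise go to $n+1$;
\item if $\theta_n<l_n$, or no channel is left, quit.
\end{itemize}
\end{Theorem}

Appendix~\ref{app:offline} contains the proof. When the denominators are nonzero, solving the linear inequalities gives
\[
u_n=\max\Big\{\frac{p_0}{b_0},\,1-\frac{c_0}{p_0+E_n}\Big\},\qquad
l_n=\max\Big\{0,\ \min\Big\{\frac{p_0}{b_0},\,\frac{c_0-E_n}{b_0-p_0-E_n}\Big\}\Big\}.
\]
These are the thresholds of \cite{GZYS}, except that a negative $l_n$ is raised to $0$, which changes no action. We will not need these expressions.

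\section{Online Optimization with Learning}\label{sec:online}
Now the $K+3$ parameters $\theta_1,\ldots,\theta_K,b_0,c_0,p_0$ are unknown. Algorithm~\ref{alg} restates the strategy of \cite{GZYS}. It uses the schedule $D(t):=L\log t+D$, where $L,D>0$. The counter $T_i(t)$ is the number of exploration frames before $t$ in which channel $i$ was sensed, with frame~1 counted as exploration. The estimate $\hat b_0$ averages the rewards of successful transmissions.

\begin{algorithm}[h]
\caption{The learning algorithm of \cite{GZYS}.}\label{alg}
\begin{algorithmic}[1]
\State In frame $1$, sense all channels.
\For{$t=2,3,\ldots$}
\State $\mathcal E(t):=\{i:T_i(t)<D(t)\}$.
\If{$\mathcal E(t)\ne\emptyset$}\Comment{exploration}
\State Sense all of $\mathcal E(t)$, and access an idle channel if one is found.
\Else\Comment{exploitation}
\State Average the past observations to get $\hat\theta_1,\ldots,\hat\theta_K,\hat b_0,\hat c_0,\hat p_0$.
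\State Order the channels by decreasing $\hat\theta_i$ and run the policy of Theorem~\ref{thm:offline} for these estimates.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

Ties may be broken arbitrarily. If some average has no samples yet, or if $\hat b_0\le\hat p_0$, then Theorem~\ref{thm:offline} does not apply, and the algorithm may use any list policy.

\begin{Theorem}\label{thm:main}
Under Assumptions~\ref{assump}, for all sufficiently large $L$ and $D$, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:main}
R(T)\le(b_0+Kc_0)\,(L\log T+D+2)\qquad\text{for every }T\ge1.
\end{equation}
In particular, $R(T)\le C_1\log T+C_2$ with $C_1=KL(b_0+Kc_0)$ and $C_2=(\pi^2+DK+1)(b_0+Kc_0)$.
\end{Theorem}

The last assertion is \cite[Theorem~2]{GZYS}. The proof in Appendix~\ref{app:main} shows that at most $D(T)+1$ frames explore, and that the expected number of suboptimal exploitation frames is less than one. Sufficient values of $L$ and $D$ are given in (\ref{eq:LD}).

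For completeness we also treat the lower bound, which Theorem~\ref{thm:main} does not use. Here a strategy selects, in each frame, one of the finitely many deterministic policies that look only at states.

\begin{Definition}
A strategy is \emph{$\alpha$-consistent} if, for all parameter values and all $\alpha\in(0,1)$, the expected number of frames $t\le T$ with $\Delta_{\pi_t}>0$ is $o(T^\alpha)$.
\end{Definition}

Let $\Pi_k$ be the set of policies that sense or guess channel $k$ on some branch, and let $\delta_k:=\min_{\pi\in\Pi_k}\Delta_\pi$. Put $v:=(J^*+p_0)/b_0\le1$, and write $kl$ for the Bernoulli Kullback--Leibler divergence.

\begin{Theorem}\label{thm:lower}
For every $\alpha$-consistent strategy and every $k$ with $\delta_k>0$,
\[
\liminf_{T\to\infty}\frac{R(T)}{\log T}\ge\frac{\delta_k}{kl(\theta_k,v)}\ge\frac{\delta_k}{kl(\theta_k,\max(\theta_1,u_k'))},
\]
where $u_k'$ is the upper threshold of channel $k$ when it is moved to the first position.
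\end{Theorem}

Maximizing over the channels left out by the optimal policy gives \cite[Theorem~3]{GZYS}, whose terms with $\delta_k=0$ are vacuous. The proof is in Appendix~\ref{app:lower}.

\section{Numerical Example}\label{sec:example}
Take the instance simulated in \cite{GZYS}: $(\theta_i)=(0.6,0.5,0.4,0.3,0.2,0.1)$, $b_0=1$, $p_0=0.5$ and $c_0=0.2$. To three decimals, the right side of (\ref{eq:key}) takes the following values on the sorted lists.
\begin{center}
\begin{tabular}{lccccccc}
\toprule
$m$&0&1&2&3&4&5&6\\
\midrule
quit&0.500&0.400&\textbf{0.380}&\textbf{0.380}&0.386&0.394&0.404\\
guess&0.400&0.400&0.400&0.404&0.411&0.421&--\\
\bottomrule
\end{tabular}
\end{center}
Thus $J^*=0.5-0.38=0.12$, as reported in \cite{GZYS}. Two lists are exactly optimal, and arbitrarily small errors can make the algorithm switch between them. Our proof needs no separate case for this, since it only has to exclude the suboptimal lists.

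\section{Discussions and Conclusions}\label{sec:discussion}
The regret bound of \cite{GZYS} follows from the identity (\ref{eq:key}), continuity, and Hoeffding's inequality. The thresholds serve only to compute an optimal list. As in \cite{GZYS}, the required $L$ and $D$ depend on the instance. We do not claim that our sufficient values are always smaller than those given there.

The proof is insensitive to bookkeeping. If the estimates omit the frames that end in a guess, or all exploitation frames, it applies unchanged to the retained observations. If the counters also count sensing during exploitation, then each exploration frame $t\in[2,T]$ raises a counter that is below $D(T)$. At most $1+KD(T)$ frames then explore, and the bound $C_1\log T+C_2$ follows as before.

\appendix

\subsection{Proof of Theorem~\ref{thm:offline}}\label{app:offline}
A sorted list on channels $n,\ldots,K$ either guesses $n$, or senses $n$ and continues with a sorted list on $n+1,\ldots,K$, or quits. By backward induction, its best value is $E_{n-1}\in[0,b_0-p_0]$, attained by choosing at each position an action that achieves the maximum defining $E_{n-1}$. By Lemma~\ref{lem:sorted}, it suffices to check that the thresholds choose such an action.

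The affine functions $g$, $s_n$ and $0$ have slopes $b_0\ge b_0-p_0-E_n\ge0$, and $g$ is largest at $x=1$. The sets defining $u_n$ and $l_n$ are therefore intervals $[u_n,1]\subseteq[l_n,1]$. By their definitions, the maximum of the three functions is attained by $g$ on $[u_n,1]$, by $s_n$ on $[l_n,u_n)$, and by $0$ on $[0,l_n)$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{Lemma}\label{lem:stable}
There is $\epsilon\in(0,\theta_1/2]$, depending only on the true parameters, such that an exploitation frame uses an optimal policy whenever all $K+3$ estimates are within $\epsilon$ of their true values.
\end{Lemma}
\begin{IEEEproof}
Fix an optimal list policy $\pi^*$. Consider the inequality $b_0>p_0$ and the inequalities $J^{\pi^*}>J^\pi$, one for each suboptimal list policy $\pi$. By (\ref{eq:key}), these are finitely many strict inequalities between polynomials in the parameters. For small $\epsilon$, they all remain true at the estimates. By Theorem~\ref{thm:offline}, the algorithm then uses a list policy that is optimal for the estimates, so it uses none of these $\pi$.
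\end{IEEEproof}

Put $w:=\max\{1,\Delta_b,\Delta_c,\Delta_p\}$, $\kappa:=2\epsilon^2/w^2$ and $A:=2(K+3)/(1-e^{-\kappa})$. We prove (\ref{eq:main}) whenever
\begin{equation}\label{eq:LD}
L\ge\frac{4}{\kappa\theta_1},\qquad D\ge\frac{2}{\theta_1}\Big(1+\frac{\log A}{\kappa}\Big).
\end{equation}

\emph{Exploration.} The counters start equal and are raised together, so each equals the number of earlier exploration frames. A frame $t\in[2,T]$ explores only if this number is below $D(t)\le D(T)$. Hence at most $D(T)+1$ of the first $T$ frames explore.

\emph{Exploitation.} Draw $K+3$ independent i.i.d.\ sequences in advance: one for the states of each channel, one for each of the two costs, and one for the rewards of successful transmissions. Whenever the user makes an observation, reveal the next unused term of the relevant sequence. Each new observation has the same conditional law as in Assumptions~\ref{assump}, so this generates the same process (cf.\ \cite[Section~4.6]{LS}). Every estimate is now the average of an initial segment of its sequence.

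For $x>0$, let $G(x)$ be the event that, in every sequence and for every integer $n\ge x$, the average of the first $n$ terms is within $\epsilon$ of its mean. By Hoeffding's inequality~\cite{H}, an average of $n$ i.i.d.\ variables in an interval of length at most $w$ misses its mean by more than $\epsilon$ with probability at most $2e^{-\kappa n}$. Thus
\begin{equation}\label{eq:tail}
\Pb[G(x)^c]\le(K+3)\sum_{n\ge x}2e^{-\kappa n}\le Ae^{-\kappa x}.
\end{equation}

Fix $t\ge2$ and take $x:=\theta_1D(t)/2-1$. By (\ref{eq:LD}), $\kappa x\ge2\log t+\log A>0$, so (\ref{eq:tail}) gives $\Pb[G(x)^c]\le t^{-2}$.

Suppose that frame $t$ exploits and that $G(x)$ holds. Every channel has been sensed at least $D(t)\ge x$ times, so $\hat c_0$ and all $\hat\theta_i$ are accurate to within $\epsilon$. In particular $\hat\theta_1\ge\theta_1/2$, so channel~1 has been seen idle in at least $\theta_1D(t)/2=x+1$ frames. Each of these frames, except possibly frame~1, contained a successful transmission, whether it explored or used a list policy. Hence $\hat b_0$ and $\hat p_0$ average at least $x$ terms, and they too are accurate to within $\epsilon$. By Lemma~\ref{lem:stable}, $\pi_t$ is optimal.

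The expected number of suboptimal exploitation frames is therefore at most $\sum_{t\ge2}t^{-2}<1$. By (\ref{eq:max}) and (\ref{eq:regret}), $R(T)\le(b_0+Kc_0)(D(T)+2)$, which is (\ref{eq:main}). \hfill$\blacksquare$

\medskip
\noindent\textbf{Remark:} The tolerance can be made explicit. Errors of at most $\epsilon$ change each $Q_k$ by at most $K\epsilon$. The coefficients on the right of (\ref{eq:key}) sum to at most $b_0+Kc_0$ and change by at most $(K+2)\epsilon$ in total. That side thus moves by at most $M\epsilon$, where $M:=K(b_0+Kc_0)+K+2$. If $\delta$ is the least positive $\Delta_\pi$ among list policies, any positive $\epsilon<\frac12\min\{\theta_1,\,b_0-p_0,\,\delta/M\}$ works in Lemma~\ref{lem:stable}.

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Since $\delta_k>0$, guessing $k$ at once is suboptimal, so $\theta_k<v$. If $v=1$, the first inequality is trivial. Otherwise fix $x\in(v,1)$. Let $\Pb$ and $\Pb'$ be the laws of the policies and observations in the first $T$ frames, in the original system and in the system with $\theta_k$ replaced by $x$.

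A policy outside $\Pi_k$ has the same value in both systems, and this value is at most $J^*<xb_0-p_0$. So $\Pi_k$ contains every optimal policy of the new system, and none of the original one. Let $N$ count the frames $t\le T$ with $\pi_t\in\Pi_k$. Markov's inequality and consistency give
\[
\Pb[N>T/2]+\Pb'[N\le T/2]\le\frac2T\big(\Eb[N]+\Eb'[T-N]\big)=o(T^{\alpha-1}).
\]
The Bretagnolle--Huber inequality \cite[Theorem~14.2]{LS} states that $\Pb[B]+\Pb'[B^c]\ge\frac12e^{-\mathrm{KL}(\Pb,\Pb')}$ for every event $B$. Hence, for large $T$,
\[
(1-\alpha)\log T\le\mathrm{KL}(\Pb,\Pb')\le\Eb[N]\,kl(\theta_k,x).
\]
The last step is the chain rule for divergence: in frame $t$ only $X_k(t)$ has a different law, and it can affect the observations only if $\pi_t\in\Pi_k$. Now use $R(T)\ge\delta_k\Eb[N]$, and let $\alpha\downarrow0$ and $x\downarrow v$.

For the second inequality, replace $\theta_k$ by $y:=\max(\theta_1,u_k')$. By Theorem~\ref{thm:offline}, guessing $k$ at once becomes optimal. An optimal policy of the original system avoids $k$ and still earns $J^*$, so $J^*\le yb_0-p_0$. Thus $\theta_k<v\le y$, and $kl(\theta_k,v)\le kl(\theta_k,y)$. \hfill$\blacksquare$

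\end{document}
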